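# Linearizable coercive classes of polynomial inequalities: concavity on trees and lower bounds for interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan et al. compute interpolants for concave quadratic inequalities by linearizing them, and ask how far linearization can be taken under other conditions on the coefficients. We answer this in arbitrary degree for *classes*: sets of polynomials closed under nonnegative combinations, addition of constants and substitution of variables. Linearization here relaxes the vector of monomials to the convex hull of its values.

For a class containing $-x^2$, linearization preserves unsatisfiability if and only if one change of variable, applied to every coordinate, preserves satisfiability and makes all members concave. If the class only contains some univariate polynomial tending to $-\infty$ in both directions, the same holds with the new variable ranging over a finite tree, and trees are necessary. For every class that contains $-x^2$ and fails the criterion, satisfiability is NP-hard, Positivstellensatz refutations can require linear degree, and quantifier-free interpolants can require an exponential sum of degrees.

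## 1 Introduction

An interpolant for two contradictory systems of linear inequalities can be read off from the multipliers in Motzkin's transposition theorem. Gan, Dai, Xia, Zhan, Kapur and Chen [1] carried this method over to concave quadratic inequalities. They showed that such a system is equivalent to its linearization, and deduced a transposition theorem with constant multipliers. Their conclusion asks to what extent other conditions on the coefficients permit the linearization of nonlinear inequalities. The interpolation procedures available for general polynomials [2,3,4] use polynomial multipliers instead.

Concavity is not the only condition that works. Sign conditions also make relaxations exact, both for quadratics [5] and in higher degree [6]. These conditions hide a concave problem, which appears after the substitution $r_i=x_i^q$. Many sufficient conditions are surveyed in [7,8], and [9] studies their combination across disjoint blocks of variables. Bodirsky, Jonsson and von Oertzen [10] prove a necessity result: essential convexity is needed for tractability, up to a rationality condition. They assume that all linear inequalities are available, which excludes nonlinear substitutions from the start.

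We prove that, for coercive classes, concavity after a coordinatewise substitution is the only reason why linearization can work. We assume no bound on the degree and no access to linear inequalities.

1. A coercive class is linearizable if and only if it is concave on a finite tree (Theorem 2).
2. If it contains a univariate polynomial of degree two or four tending to $-\infty$, the tree can be taken to be an interval (Theorem 3). Degree six already allows branching (Example 2). Every $C^2$ coordinate on $[0,1]$ is forced by some class (Example 3).
3. Every non-linearizable class containing $-x^2$ has hard instances for satisfiability, for Positivstellensatz refutation and for interpolation (Theorem 4). The last two bounds are unconditional.

Several ideas come from earlier work. Condition (c) of Lemma 1 is Fan's notion of a concavelike family [11], whose connection with theorems of the alternative is classical. Lemma 3 adapts the fractional polymorphisms and cores of valued constraint satisfaction [12,13], where trees also give tractable finite languages [14]. The interval case resembles the Kolmogorov–Nagumo theorem on quasi-arithmetic means [15]. However, our mean is not given as continuous, monotone or associative. The main work is to construct a tree and its coordinates from such a mean.

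Section 2 fixes terminology, and Section 3 defines linearization and concavity on a tree. Section 4 proves the classification. Section 5 gives the lower bounds and Section 6 the examples.

## 2 Preliminaries

**Definition 1.** A *class* $\mathcal C$ is a set of real polynomials in $x_1,x_2,\dots$ that contains the constants and is closed under nonnegative linear combinations and under substituting variables for variables. It is *coercive* if it contains a univariate $e$ with $e(t)\to-\infty$ as $|t|\to\infty$. It is *Archimedean* if it contains $-x_1^2$.

A *$\mathcal C$-system* is a formula
$$f_1\ge0\wedge\dots\wedge f_r\ge0\wedge g_1>0\wedge\dots\wedge g_s>0,\qquad f_i,g_j\in\mathcal C. \tag{1}$$
An *interpolant* of contradictory systems $\phi(\mathbf x,\mathbf y)$ and $\psi(\mathbf x,\mathbf z)$ is a formula $I(\mathbf x)$ with $\phi\models I$ and $I\wedge\psi\models\bot$. Maps defined on single coordinates act on vectors coordinatewise. We use the standard results of semialgebraic geometry in [16].

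A *Positivstellensatz refutation* of $\bigwedge_i f_i\ge0$ is an identity $1+\sum_S\sigma_S\prod_{i\in S}f_i\equiv0$, where the $\sigma_S$ are sums of squares. Its degree is the largest degree of a summand.

**Theorem 1 (Grigoriev [17]).** For odd $k$, every polynomial identity
$$1+\sigma+a_0\Big(\sum_{j=1}^kz_j-\frac k2\Big)+\sum_{j=1}^ka_j(z_j^2-z_j)\equiv0$$
with $\sigma$ a sum of squares has degree $\Omega(k)$.

We also need a generalized limit. Consider the positive linear functionals on the bounded functions on $\mathbb R\setminus\{0\}$ that extend $\lim_{h\to0}$. They form a nonempty weak\*-compact convex set, on which the substitutions $h\mapsto vh$, $v\ne0$, act and commute. The Markov–Kakutani theorem gives a functional $\operatorname{LIM}$ invariant under all of them. Its value depends only on the germ of the function at $0$.

## 3 Classes of polynomials and their linearization

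### 3.1 Linearization and Motzkin's theorem

Let $\nu(\mathbf x)$ list the nonconstant monomials up to the degree of (1), and write $f=\hat f\circ\nu$ with $\hat f$ affine. The *linearization* of (1) is
$$\hat f_i(Y)\ge0,\qquad \hat g_j(Y)>0,\qquad Y\in\mathcal B:=\operatorname{conv}\nu(\mathbb R^n).$$
In degree two, $\mathcal B=\{(\mathbf x,X):X\succeq\mathbf x\mathbf x^T\}$, so this is the linearization of [1].

**Definition 2.** A class $\mathcal C$ is *linearizable* if every unsatisfiable $\mathcal C$-system has an unsatisfiable linearization.

Any convex relaxation of $\nu(\mathbb R^n)$ contains $\mathcal B$. Thus a necessary condition for linearizability is also necessary for the exactness of any semidefinite variant.

**Lemma 1.** For a coercive class $\mathcal C$, the following are equivalent.

(a) $\mathcal C$ is linearizable.

(b) Suppose that (1) is unsatisfiable and no combination $-\sum_i\delta_if_i$ with $\delta_i\ge0$ is a nonzero nonnegative polynomial. Then there are $\lambda_i,\eta_j\ge0$ and a nonnegative polynomial $h$ with
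$$\sum_{i=1}^r\lambda_if_i+\sum_{j=1}^s\eta_jg_j+\eta_0+h\equiv0,\qquad \sum_{j=0}^s\eta_j=1. \tag{2}$$

(c) For every finite tuple $G$ from $\mathcal C$, the set $U_G=\{\theta:G(\mathbf x)\ge\theta\text{ for some }\mathbf x\}$ is convex.

For concave quadratics, (b) is the transposition theorem of [1], and its hypothesis is their condition NSOSC.

*Proof.* (a)⇒(b). We follow [1]. Let $\mathcal A$ be the solution set of the affine inequalities in the linearization. If $\mathcal A=\emptyset$, the linear Motzkin theorem gives (2) with $h=0$. Otherwise, some nonconstant affine $L$ is nonnegative on $\mathcal A$ and nonpositive on $\mathcal B$. Farkas' lemma, applied to the closure of $\mathcal A$, gives $L=\sum\lambda_i\hat f_i+\sum\eta_j\hat g_j+\eta_0$ with nonnegative multipliers. The polynomial $h=-L\circ\nu$ is nonzero and nonnegative. By hypothesis the $\eta_j$ are not all zero, and we can normalize.

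(b)⇒(c). Call $G$ *proper* if it includes $e(x_i)$ for each of its variables. In that case $U_G$ is closed. Every $U_G$ is a projection of such a set, so assume that $G$ is proper. Suppose that a convex combination $\theta$ of two points of $U_G$ lies outside $U_G$. Then $G>\theta-\varepsilon\mathbf 1$ is unsatisfiable for some $\varepsilon>0$. Averaging (2) for this system over witnesses of the two points gives $0\ge\varepsilon\sum_{j\ge1}\eta_j+\eta_0>0$.

(c)⇒(a). Let $G$ list the polynomials of (1). For $Y\in\mathcal B$, the vector $\hat G(Y)$ is a convex combination of values of $G$, so it lies in $U_G$. ∎

### 3.2 Concavity on a tree

A *tree* is a finite connected acyclic topological graph, possibly with some leaf points deleted. A single point is allowed. In an *affine tree*, each edge is identified with a real interval. Moreover, for any two edges with a common vertex, a positive ratio between their units of length is prescribed.

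Laying edges end to end with these ratios gives an affine parametrization $t\mapsto[a,b]_t$, $0\le t\le1$, of the arc from $a$ to $b$. A function $F$ on $T^n$ is *concave* if $F([\mathbf a,\mathbf b]_t)$ is concave in $t$ for all $\mathbf a,\mathbf b\in T^n$. If no vertex meets three edges, then $T$ is an interval and this is ordinary concavity.

**Definition 3.** A class $\mathcal C$ is *concave on* an affine tree $T$ if there are maps $\gamma:T\to\mathbb R$ and $\rho:\mathbb R\to T$ such that, for every $f(x_1,\dots,x_n)\in\mathcal C$,
$$f\circ\gamma\text{ is concave on }T^n,\qquad f(\gamma\rho\,\mathbf x)\ge f(\mathbf x)\quad\text{for all }\mathbf x\in\mathbb R^n.$$

The second condition ensures that substituting $x_i=\gamma(a_i)$ preserves satisfiability.

**Example 1.** Concave polynomials are concave on $T=\mathbb R$. For even $q$, take the polynomials of degree at most $q$ whose coefficients are nonnegative, except possibly the constant term and those of the $x_i^q$. This is the sign condition of [5,6]. These polynomials are concave on $T=[0,\infty)$, with $\rho(t)=t^q$ and $\gamma(r)=r^{1/q}$.

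**Lemma 2.** A class that is concave on an affine tree satisfies Lemma 1(c), and so is linearizable. If the tree is an interval, contradictory systems with $d$ common variables have an interpolant built from sign conditions on at most $d$ affine functions of $\rho(x_1),\dots,\rho(x_d)$.

*Proof.* If $G(\mathbf x)\ge\theta$ and $G(\mathbf x')\ge\theta'$, then $G(\gamma[\rho\mathbf x,\rho\mathbf x']_t)\ge(1-t)\theta+t\theta'$.

For an interval, let $A=\{\mathbf a\in T^d:\exists\mathbf b\ \phi(\gamma\mathbf a,\gamma\mathbf b)\}$, and define $B$ likewise from $\psi$. These sets are convex and disjoint. Also, $\phi$ implies $\rho\mathbf x\in A$, and $\psi$ implies $\rho\mathbf x\in B$.

We now use the classical lexicographic separation. If one set is empty, $\top$ or $\bot$ separates them. Otherwise, choose a nonconstant affine $L$ with $L\ge0$ on $A$ and $L\le0$ on $B$. Take $L>0\vee(L=0\wedge I')$, where $I'$ is obtained inside the hyperplane by induction on the dimension. ∎

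## 4 Classification of linearizable coercive classes

**Problem 1.** Given a linearizable coercive class $\mathcal C$, find an affine tree on which it is concave.

We fix $\mathcal C$ and $e$. We first discard the values that a variable never needs to take. We then show that the remaining values form a connected graph, and put coordinates on its edges. Concavity in these coordinates will exclude cycles.

### 4.1 A retraction and a mean

Call $\sigma:\mathbb R\to\mathbb R$ *improving* if $f(\sigma\mathbf x)\ge f(\mathbf x)$ for all $f\in\mathcal C$ and all $\mathbf x$. No continuity is required.

**Lemma 3.** There are an improving map $\pi=\pi\circ\pi$, with image $D$, and a map $M:\mathbb R^2\to D$ such that, for all $f\in\mathcal C$:

(i) $f(M(\mathbf x,\mathbf x'))\ge\frac12(f(\mathbf x)+f(\mathbf x'))$ for all $\mathbf x,\mathbf x'$, and $M(a,a)=a$ for $a\in D$;

(ii) $f(\sigma\mathbf x)=f(\mathbf x)$ for every improving $\sigma$ and every $\mathbf x\in D^n$.

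*Proof.* Take an unknown $\xi_{ab}$ for each $(a,b)\in\mathbb R^2$, and impose all the conditions
$$f(\xi_{a_1b_1},\dots,\xi_{a_nb_n})\ge\tfrac12(f(\mathbf a)+f(\mathbf b)).$$
Any finitely many of them are satisfiable, by Lemma 1(c) applied to the assignments $\xi_{ab}=a$ and $\xi_{ab}=b$. The conditions for $e$ confine each unknown to a compact set. Tychonoff's theorem gives a simultaneous solution $M_0(a,b)=\xi_{ab}$. The map $\delta(a)=M_0(a,a)$ is improving.

The improving maps are closed under composition and form a compact subset of $\mathbb R^{\mathbb R}$. Write $\sigma\le\sigma'$ if $f(\sigma\mathbf x)\le f(\sigma'\mathbf x)$ for all $f$ and $\mathbf x$. The maps above a given one form a closed set, so every chain has an upper bound. Let $\mu$ be maximal. For improving $\sigma$ we have $\sigma\mu\ge\mu$, so (ii) holds with $\mu(\mathbb R)$ in place of $D$.

Put $\tau=\mu\delta$. Each orbit $\tau a,\tau^2a,\dots$ lies in $\mu(\mathbb R)$, and hence in one level set of $e$. It therefore has at most $\deg e$ points. With $N=(\deg e)!$, the map $\pi=\tau^N$ is idempotent, and its image lies in $\mu(\mathbb R)$. Finally, $M=\pi\tau^{N-1}\mu M_0$ satisfies the inequality in (i), and $M(a,a)=\pi a$. ∎

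A *slice* is a polynomial $u(t)=f(t,a_2,\dots,a_n)$ with $f\in\mathcal C$ and $a_i\in D$. The slices form a convex cone $\mathcal U$ containing $e$. By Lemma 3,
$$u(\pi t)\ge u(t),\qquad u(M(t,t'))\ge\tfrac12(u(t)+u(t'))\qquad(u\in\mathcal U). \tag{3}$$

### 4.2 The graph of maximal points

The algebra generated by $\mathcal U$ is a submodule of the finite $\mathbb R[e]$-module $\mathbb R[t]$. Hence it is generated by finitely many slices $\Phi_1=e,\Phi_2,\dots,\Phi_l$. Put
$$\Phi=(\Phi_1,\dots,\Phi_l),\qquad X=\Phi(\mathbb R),\qquad T=\Phi(D).$$
Every slice is a continuous function on $X$, and the superlevel sets of $e$ in $X$ are compact. Define a partial order on $X$ by letting $a\preceq b$ if $u(a)\le u(b)$ for all $u\in\mathcal U$.

**Lemma 4.** The set $T$ consists of the maximal points of $X$. Any $a,b\in T$ are joined by a continuous path $c:[0,1]\to T$ with
$$u(c(t))\ge(1-t)u(a)+t\,u(b)\qquad(u\in\mathcal U). \tag{4}$$

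*Proof.* By (3), maximal points lie in $T$. Conversely, let $a_1\in D$ and $\Phi(a_1)\preceq\Phi(t)$. In a tuple from $D^n$, replacing one occurrence of $a_1$ by $\pi t$ lowers no member of $\mathcal C$. So applying $\pi$ and then sending $a_1$ to $\pi t$ is an improving map.

Apply this map to $(a_1,\dots,a_n)\in D^n$ one coordinate at a time, starting with the first. By Lemma 3(ii) the total gain is zero, so the first gain is zero. Thus $u(a_1)\le u(t)\le u(\pi t)=u(a_1)$ for every slice, and $\Phi(t)=\Phi(a_1)$.

For $a,b\in T$, let $K_t$ be the set of points $c\in X$ with $u(c)\ge(1-t)u(a)+t\,u(b)$ for all slices $u$. The set $\{(t,c):0\le t\le1,\ c\in K_t\}$ is compact. By (3), $K_t$ is nonempty for dyadic $t$, and hence for all $t$.

Maximize $\Psi=-\sum_k\exp(-\Phi_k)$ over $K_t$. As a function of $\Phi$, it is strictly concave and strictly increasing in each coordinate. By (3) the maximizer $c(t)$ is unique. It is maximal for $\preceq$, so it lies in $T$.

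The maximum value is upper semicontinuous in $t$, and midpoint concave by (3). It is therefore concave and continuous on $[0,1]$. Uniqueness of the maximizer now gives continuity of $c$. Finally, $K_0=\{a\}$ and $K_1=\{b\}$. ∎

We will use the following consequence.

> **(L)** Suppose $a_j,b_j\to o\in T$ and $u(c_j)\ge\min(u(a_j),u(b_j))$ for all slices $u$. Then $c_j\to o$.

Indeed, $e$ confines the $c_j$ to a compact set, and every limit point lies above the maximal point $o$.

If $T$ is a point, each $f$ is constant on $D^n$, and $\mathcal C$ is concave on a point. Assume from now on that $T$ is not a point. By Lemma 4, $D$ is then infinite. Interpolation on a grid in $D^{n-1}$ gives:

> **(S)** If $f\in\mathcal C$ is expanded in the variables other than $x_i$, then all its coefficients lie in the linear span of $\mathcal U$.

Thus $f$ depends on $x_i$ only through $\Phi(x_i)$. It defines a function on $X^n$, which is continuous because $\Phi$ is proper.

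The map $\Phi$ is semialgebraic and finite-to-one. By triangulation and Hardt's triviality theorem [16, Ch. 9], $X$ is a finite graph, possibly with unbounded edges. Its vertices can be chosen so that each open edge is the homeomorphic image of an open interval on which $e'\ne0$.

The path-connected set $T$ meets each edge in at most two intervals. After subdivision, $T$ is a union of vertices and open edges, without loops or parallel edges. Choose a parameter interval for each open edge of $T$, and let $J\subseteq\mathbb R$ be their union.

A *branch* $\beta$ at $o\in T$ is a direction in which $T$ leaves $o$. It has a parametrization $\Phi(t_\beta\pm s)$ for small $s\ge0$, with $t_\beta\pm s\in J$ for $s>0$. Let $m_\beta$ be the least order of vanishing of $u-u(o)$ at $s=0$, over all $u\in\mathcal U$. Along $\beta$,
$$u=u(o)+\ell_\beta(u)s^{m_\beta}+O(s^{m_\beta+1}),$$
where $\ell_\beta$ is linear and not identically zero on $\mathcal U$. At interior points of edges, $m_\beta=1$.

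**Lemma 5.** (a) Every $\ell_\beta$ takes a positive value on $\mathcal U$.

(b) For distinct branches $\beta,\beta'$ at $o$, there are $p,p'>0$ with $p\ell_\beta+p'\ell_{\beta'}\le0$ on $\mathcal U$. In particular, both functionals take both signs.

*Proof.* Take a neighbourhood of $o$ in $X$ that is a star centred at $o$. By (L), the path of Lemma 4 between any $a,b\in T$ sufficiently close to $o$ stays in this star. It therefore covers the arc of the star from $a$ to $b$. On that arc,
$$u\ge\min(u(a),u(b))\qquad(u\in\mathcal U). \tag{5}$$

(a) Suppose $\ell_\beta\le0$ on $\mathcal U$, and choose $u_0$ with $\ell_\beta(u_0)<0$. Fix $b\ne o$ on $\beta$ close to $o$. For $u\in\mathcal U$ and $\varepsilon>0$, the slice $u+\varepsilon u_0$ initially decreases along $\beta$. By (5), it is smaller at $b$ than at $o$. Letting $\varepsilon\to0$ gives $b\preceq o$, contrary to the maximality of $b$.

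(b) By (5), the convex cone $\{(\ell_\beta(u),\ell_{\beta'}(u)):u\in\mathcal U\}$ misses the open positive quadrant. Separation gives the inequality with $p,p'\ge0$ not both zero. By (a), neither is zero. ∎

### 4.3 Affine coordinates

**Lemma 6.** There is a locally bounded Borel function $\kappa:J\to\mathbb R$ with the following property. If $F(x_1,\dots,x_k)$ arises from a member of $\mathcal C$ by fixing its other variables in $D$, then
$$\mathbf v^T\nabla^2F(\mathbf x)\,\mathbf v\le\sum_i\kappa(x_i)\,\partial_iF(\mathbf x)\,v_i^2\qquad(\mathbf x\in J^k,\ \mathbf v\in\mathbb R^k). \tag{6}$$

*Proof.* Fix $t\in J$. By (L), for small $h$ we can write
$$\Phi(M(t-h,t+h))=\Phi(t+\Delta(t,h)),$$
where $\Delta(t,h)\to0$ as $h\to0$. By (3), every slice satisfies $u(t+\Delta)\ge u(t)-O(h^2)$. Lemma 5 supplies slices with $u'(t)>0$ and with $u'(t)<0$. Hence $\Delta(t,h)=O(h^2)$, and we may define
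$$\kappa_0(t)=\operatorname{LIM}\ 2\Delta(t,h)/h^2.$$

Let all $v_i$ be nonzero. Apply Lemma 3(i) to the points $\mathbf x\mp h\mathbf v$. By (S) and Taylor's formula,
$$\sum_i\partial_iF(\mathbf x)\,v_i^2\,\frac{2\Delta(x_i,hv_i)}{(hv_i)^2}\ge\mathbf v^T\nabla^2F(\mathbf x)\,\mathbf v+o(1).$$
Applying $\operatorname{LIM}$ and using its invariance in each summand gives (6) for $\kappa_0$. Continuity extends this to all $\mathbf v$.

For slices, (6) reads $u''\le\kappa_0u'$. Thus
$$u_+''/u_+'\le\kappa_0\le u_-''/u_-'\qquad\text{wherever }u_+'>0>u_-'. \tag{7}$$
So $\kappa_0$ is locally bounded. Let $\kappa$ be its upper semicontinuous envelope. Given $\mathbf x$, approach each $x_i$ by a sequence along which $\kappa_0$ tends to $\kappa(x_i)$. Passing to the limit proves (6), and hence (7), for $\kappa$. ∎

**Theorem 2.** A coercive class is linearizable if and only if it is concave on an affine tree. The map $\gamma$ can be chosen injective, and a $C^1$ diffeomorphism onto its image on each open edge.

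*Proof.* Sufficiency is Lemma 2. For necessity we give the graph $T$ an affine structure.

*Edges.* On each interval of $J$, choose a coordinate $\omega$ with $\omega'=\exp\int\kappa$. If $\omega(x(t))$ is affine in $t$, then $\dot x$ is locally Lipschitz and $\ddot x=-\kappa(x)\dot x^2$ almost everywhere. When every coordinate moves in this way, (6) gives
$$\frac{d^2}{dt^2}F(\mathbf x(t))=\dot{\mathbf x}^T\nabla^2F\,\dot{\mathbf x}-\sum_i\kappa(x_i)\,\partial_iF\,\dot x_i^2\le0$$
almost everywhere. The first derivative is locally Lipschitz, so $F(\mathbf x(t))$ is concave.

The coordinate $\omega$ has a finite limit at every end of the edge that belongs to $T$. Indeed, Lemma 5(a) gives a slice that strictly increases away from that end. It is concave in $\omega$ and bounded near the end, which is impossible on an infinite half-line. So each edge, with its endpoints in $T$, is identified with a real interval.

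*Vertices.* Let $o$ have at least two branches, and let $\beta$ be one of them. Apply (7) to slices on which $\ell_\beta$ has opposite signs. In the parameter $s$ of the branch, this gives, almost everywhere,
$$\frac d{ds}\log\Big|\frac{d\omega}{ds}\Big|=\frac{m_\beta-1}s+O(1).$$
Integrating twice yields $|\omega-\omega(o)|\sim C_\beta s^{m_\beta}$ with $C_\beta>0$.

For each pair $\{\beta,\beta'\}$ at $o$, fix $p,p'$ as in Lemma 5(b). Choose the ratio of units so that the common coordinate is asymptotic to $s^{m_\beta}/p$ on $\beta$ and to $-s^{m_{\beta'}}/p'$ on $\beta'$. Every arc of $T$ now has an affine parametrization.

*Concavity.* Let $c_1,\dots,c_n$ be affinely parametrized arcs, possibly constant. For $f\in\mathcal C$, put $\varphi(t)=f(c_1(t),\dots,c_n(t))$. This function is continuous on $[0,1]$. It is concave between the finitely many times at which a moving coordinate is at a vertex.

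Let $t_0\in(0,1)$ be such a time. Each moving $c_i$ arrives along a branch $\beta_i'$ and leaves along a branch $\beta_i$. At times $t_0+\varepsilon$ and $t_0-\varepsilon$, its branch parameter satisfies, respectively,
$$s_i^{m_{\beta_i}}\sim w_ip_i\varepsilon,\qquad s_i^{m_{\beta_i'}}\sim w_ip_i'\varepsilon,$$
for some $w_i>0$. At an interior point of an edge, take $p_i=p_i'=1$; there $\ell_{\beta_i}+\ell_{\beta_i'}=0$.

Expand $f$ in the branch parameters on either side of $t_0$. By (S), each exponent of $s_i$ is zero or at least the order $m$ of its branch. Hence only the pure powers $s_i^m$ contribute at first order in $\varepsilon$. Let $u_i\in\mathcal U$ be the slice in the $i$th variable through the point at time $t_0$. Then
$$\varphi'(t_0+)-\varphi'(t_0-)=\sum_iw_i\big(p_i\ell_{\beta_i}(u_i)+p_i'\ell_{\beta_i'}(u_i)\big)\le0.$$
Thus $\varphi$ is concave on $[0,1]$.

*Absence of cycles.* Suppose $T$ contains a cycle, and take a point of it where $e$ is least. Concavity makes $e$ constant on a short arc through that point. This is impossible, since $e$ has finite level sets. So $T$ is an affine tree.

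Finally, put $\rho=\Phi\circ\pi$. Let $\gamma$ send a point of an open edge to its parameter in $J$, and a vertex to any preimage under $\Phi$. By (S), $f(\gamma\rho\,\mathbf x)=f(\pi\mathbf x)\ge f(\mathbf x)$. ∎

### 4.4 When the tree is an interval

**Theorem 3.** If the tree constructed above has a vertex with $k\ge3$ branches, then $\deg e\ge2k$. Hence a coercive class with $\deg e\le4$, and in particular an Archimedean class, is linearizable if and only if it is concave on an interval, possibly a single point.

*Proof.* Let $o$ be such a vertex. We first show that the $k$ numbers $t_\beta$ are distinct. Two branches with the same $t_\beta$ would have $\ell_{\beta'}=\pm\ell_\beta$. With the plus sign, Lemma 5(b) gives $\ell_\beta\le0$. With the minus sign, it gives $\ell_{\beta''}\le0$ for any third branch $\beta''$. Both contradict Lemma 5(a).

For each $\beta$, choose $u_\beta$ with $\ell_\beta(u_\beta)>0$. All the other functionals at $o$ are negative on $u_\beta$. For $\beta\ne\beta'$, some positive combination of $u_\beta$ and $u_{\beta'}$ has $\ell_\beta=0$. It then has $\ell_{\beta'}\le0$, and the remaining functionals are negative on it. Summing over all pairs gives a slice $u^*$ on which all $k$ functionals are negative.

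By concavity, $u^*$ attains its maximum over $T$ at $o$. By (3), it attains its maximum over $\mathbb R$ at every $t_\beta$. Since $u^*-u^*(o)$ vanishes there to order exactly $m_\beta$, each $m_\beta$ is even. Thus $e-e(o)$ has $k$ distinct multiple roots. ∎

## 5 Beyond linearizable classes

When linearization fails for one system, the class can simulate Boolean variables.

**Lemma 7.** Let $\mathcal C$ be coercive and not linearizable. There are a nonstrict $\mathcal C$-system $\chi(\mathbf w)$ and $b^+,b^-\in\mathcal C$ such that, on the solutions of $\chi$, the pair $(b^+,b^-)$ takes exactly the values $(0,0)$ and $(1,-1)$.

*Proof.* By Lemma 1, some proper tuple $G$ has a closed nonconvex set $U_G$. Choose $\theta^0,\theta^1\in U_G$ with $(1-t)\theta^0+t\theta^1\notin U_G$ for $0<t<1$. By compactness, each can be replaced by a maximal element of $U_G$ above it. Since $U_G$ is downward closed, the intermediate points still lie outside it. The two points are now distinct, incomparable values of $G$.

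Let $Q$ be the segment between them plus the nonnegative orthant. This polyhedron is defined by inequalities with nonnegative coefficients, so $G(\mathbf w)\in Q$ is a $\mathcal C$-system $\chi$. If $G(\mathbf w)\ge(1-t)\theta^0+t\theta^1$ with $t\in[0,1]$, then $t\in\{0,1\}$, and maximality gives $G(\mathbf w)=\theta^t$.

Choose $i,j$ with $\theta_i^1>\theta_i^0$ and $\theta_j^1<\theta_j^0$. Put $b^+=(G_i-\theta_i^0)/(\theta_i^1-\theta_i^0)$ and $b^-=(G_j-\theta_j^0)/(\theta_j^0-\theta_j^1)$. ∎

Call the value of $b^+$ the *bit* of a copy of $\chi$. On disjoint copies, every real affine function of the bits is represented by a member of $\mathcal C$: use $b^+$ for positive coefficients and $b^-$ for negative ones.

**Theorem 4.** Let $\mathcal C$ be coercive and not linearizable. The following hold, with constants depending on $\mathcal C$.

(a) For some finite set of inequalities from $\mathcal C$, satisfiability of conjunctions of their substitution instances is NP-hard.

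(b) There are unsatisfiable $\mathcal C$-systems with $O(k)$ variables and inequalities whose Positivstellensatz refutations have degree $\Omega(k)$.

(c) If $\mathcal C$ is Archimedean, there are contradictory $\mathcal C$-systems $\phi_k,\psi_k$ with $O(k)$ variables and inequalities, and $O(1)$ common variables, with the following property. In every quantifier-free interpolant with real polynomial atoms, the degrees of the distinct polynomials sum to $\Omega(2^k)$.

*Proof.* (a) A clause of 3-SAT is one of finitely many affine inequalities in three bits.

(b) For odd $k$, take $k$ copies of $\chi$ and require the sum of the bits to be both at least and at most $k/2$. Let $\mathbf w^0,\mathbf w^1$ be solutions of $\chi$ with bits $0$ and $1$. In a refutation, substitute $\mathbf w^0+z_j(\mathbf w^1-\mathbf w^0)$ for the $j$th copy.

Modulo the polynomials $z_j^2-z_j$, each constraint of $\chi$ becomes $\alpha(1-z_j)^2+\alpha'z_j^2$ with $\alpha,\alpha'\ge0$. The other two constraints become $\pm(\sum z_j-k/2)$. We obtain an identity as in Theorem 1, of at most twice the original degree.

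(c) Some $f(x_1,\dots,x_d)\in\mathcal C$ is not maximal at the origin, since otherwise $\mathcal C$ would be concave on a point. The function
$$v(R)=\max\{f(\mathbf x):\|\mathbf x\|^2\le R\}\qquad(R\ge0)$$
is continuous, nondecreasing, nonconstant and semialgebraic. So $v'>0$ on some open interval. By semialgebraic choice, after shrinking this interval, there is a continuous maximizer $\xi(R)$ whose image lies in an irreducible algebraic curve $Z$. The map $\xi$ is injective because $f(\xi(R))=v(R)$.

Fix $R_0$ in the interval, and set
$$R_j=R_0+j\eta,\qquad L_j=v(R_0)+(j-\tfrac12)\,\eta\,v'(R_0).$$
For small $\eta>0$, the $R_j$ with $0\le j<2^k$ lie in the interval and satisfy $L_j<v(R_j)<L_{j+1}$. Consequently, the sets
$$S_j=\{\mathbf x:R_j-\|\mathbf x\|^2\ge0,\ f(\mathbf x)-L_j\ge0\}$$
are pairwise disjoint, and $\xi(R_j)\in S_j$.

Let $\phi_k$ say that $\mathbf x\in S_j$ for the even number $j<2^k$ encoded by $k-1$ local bits. Let $\psi_k$ say the same for an odd number, with its own local bits. Since $R_j$ and $L_j$ are affine in the bits, these are contradictory $\mathcal C$-systems of the stated size.

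An interpolant alternates in truth value at the points $\xi(R_j)$. So each of the $2^k-1$ arcs $\xi([R_j,R_{j+1}])$ contains a zero of one of its polynomials that does not vanish identically on $Z$. A point lies in at most two of these arcs. By Bézout's theorem, such a polynomial of degree $q$ has at most $q\deg Z$ zeros on $Z$. The degrees therefore sum to at least $(2^k-1)/(2\deg Z)$. ∎

## 6 Examples

**Example 2 (trees are necessary).** For each $k\ge3$ we construct a linearizable class with $\deg e=2k$ such that every tree on which it is concave has a vertex with at least $k$ branches. Thus Theorem 3 is sharp.

Let $P=(t-1)(t-2)\cdots(t-k)$ and $e=-P^2$. Put $c_{jj}=1$, and $c_{ji}=-1$ for $i\ne j$. Choose $H_j$ of degree below $3k$ with $H_j\equiv c_{ji}$ modulo $(t-i)^3$ for every $i$. Let $\mathcal C$ be generated by $e$ and
$$u_j=P^2H_j+AP^5-B(P^4+P^6),\qquad j=1,\dots,k,$$
with constants $A$ and $B$ chosen as follows.

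For small $p_0>0$, the set $\{|P|\le p_0\}$ consists of $k$ intervals, and $p=P(t)$ is an analytic coordinate on each. On the $i$th interval,
$$u_j=c_{ji}p^2+p^5h_{ji}(p)-B(p^4+p^6),$$
with $h_{ji}$ analytic. Choose $A$ so that all $h_{ji}\ge0$. Then choose $B$ so large that both of the following hold.

- Each $u_j$ is nonpositive where $|P|\ge p_0$. This is possible because $(P^2H_j+AP^5)/P^6$ is bounded there.
- Each $u_j$ is concave in $r=p^2$ for $0\le p\le p_0$. This is possible because $r^{5/2}h_{ji}(\sqrt r)$ has a bounded second derivative.

Let $T$ be the star with $k$ legs $[0,p_0^2]$ joined at $0$, with all ratios equal to $1$. Let $\gamma$ send the point $r>0$ of leg $i$ to the point of the $i$th interval where $P=\sqrt r$, and send the centre to $1$. Let $\rho$ send a point $t$ of the $i$th interval to $P(t)^2$ on leg $i$, and all other points to the centre.

The map $\gamma\rho$ lowers no generator. Each generator is concave on each leg, and any two of its outgoing slopes at the centre have a nonpositive sum. Hence $\mathcal C$ is concave on $T$.

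Now let $(T',\gamma',\rho')$ be any representation of $\mathcal C$ as in Definition 3. At $z=\rho'(1)$, all $u_j\circ\gamma'$ are nonnegative. Each $u_j$ is positive somewhere, but only inside the $j$th interval. So the sets $N_j=\{u_j\circ\gamma'>0\}$ are nonempty and pairwise disjoint. By concavity, an arc from $z$ to a point of $N_j$ lies in $N_j$, except possibly for $z$. Moreover $z\notin N_j$, since $e(\gamma'z)\ge0$ forces $P(\gamma'z)=0$. Hence $z$ has at least $k$ branches.

**Example 3 (every smooth coordinate occurs).** Let $\omega\in C^2[0,1]$ with $\omega'>0$, and let $\pi$ be the nearest-point map onto $[0,1]$. Let $\mathcal C_\omega$ consist of all polynomials satisfying the conditions of Definition 3 for $T=\omega([0,1])$, $\gamma=\omega^{-1}$ and $\rho=\omega\circ\pi$.

Both $\omega$ and $-\omega$ are uniform limits on $[0,1]$ of $C^2$ functions $u$ with
$$u''<(\omega''/\omega')u',\qquad u'(0)>0>u'(1).$$
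To see this, bend the graph of $r\mapsto\pm r$ slightly, and steeply near one end. The conditions are open in $C^2[0,1]$, so $u$ may be taken to be a polynomial. Subtract $((2t-1)/(1+\eta))^{2N}$, with $\eta>0$ small and then $N$ large. The conditions and the approximation survive, and $u$ now increases on $(-\infty,0]$ and decreases on $[1,\infty)$. Thus $u\in\mathcal C_\omega$, and the class is coercive.

Take any representation $(T',\gamma',\rho')$ and $a,b\in(0,1)$. Put $y=\gamma'([\rho'a,\rho'b]_t)$. All these polynomials satisfy $u(\pi y)\ge u(y)\ge(1-t)u(a)+t\,u(b)$. Passing to the limits $\pm\omega$ gives
$$y=\omega^{-1}\big((1-t)\omega(a)+t\,\omega(b)\big).$$
So the coordinate is forced up to an affine map. For $\omega=\exp$, no semialgebraic substitution works.

**Example 4 (coercivity cannot be dropped).** The class generated by $(x_1-x_2)^2$ is linearizable, because spreading the variables apart makes all its nonconstant members arbitrarily large. Suppose it were concave on a tree. The midpoint of $(a,b)$ and $(b,a)$ lies on the diagonal, so $(\gamma a-\gamma b)^2\le0$. Then $\gamma$ is constant, and $\gamma\rho$ lowers $(x_1-x_2)^2$, a contradiction.

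## 7 Conclusion

For Archimedean classes of any degree, the linearization and transposition theorems of [1] extend exactly as far as concavity under a one-dimensional change of variable. For coercive classes, finite trees are the only further possibility. Every other Archimedean class contains instances that require exponentially large quantifier-free interpolants, measured by the sum of their degrees.

The classification does not supply an efficient algorithm for each linearizable class. Above degree two, the polynomial $h$ in (2) need not be a sum of squares, and the map $\rho$ in Lemma 2 can be transcendental. We leave open which linearizable classes also have small interpolants with polynomial atoms.
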